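\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fw}{F_{\mathrm{w}}}
\newcommand{\Astar}{A^{\star}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{The Exact Price of Pruning\\in Weighted Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

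\begin{document}
\maketitle

\begin{abstract}
What does a fixed learner lose when part of its training set is discarded?
A selector inspects $N$ examples in $\R^d\times\R$, keeps $n$ of them,
reweights them, and trains minimum-norm least squares. Let $\Fw(d,n;N)$ be
the worst ratio of the resulting full-data loss to the optimum. For
unrestricted $N$, Zhang conjectured that orthogonal sums of simplices are
the worst datasets. We prove that they are the worst datasets of their size
under light pruning, in every dimension. If $s=N-d\le d$, then discarding
$t\le s/9$ examples has worst-case ratio exactly $1+tC_{d,s}$, where
$1/C_{d,s}$ is the sum of the reciprocals of the parts in a balanced
partition of $d$ into $s$ parts. At every budget we prove
$\Fw(d,d+k;N)\le1+N/(4k)$. For $N=(1+o(1))d$ we determine the whole pruning
curve to first order. The excess is $td/s^2$ until half of the $s$ spare
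examples are gone, and $d/(4k)$ afterwards. For datasets of any size and
dimension, $d+k$ weighted examples match the $\ell_2$ error of any linear
predictor up to $1/(2\sqrt k)$ times its $\ell_1$ error, and this factor is
optimal. The proofs use two new tools. One centres the selection at a
robust regression estimate instead of the least-squares optimum. The other
shows that overlaps between positive circuits help the selector. The
conjecture for unrestricted $N$ remains open.
\end{abstract}

\section{Introduction}

Data pruning removes examples from a training set and leaves the learning
rule unchanged. \citet{HMSYerm} proposed to measure its limits by the loss
that the best selector incurs on the worst dataset. For least squares in
$\R^d$ with reweighting, they showed that the ratio $\Fw(d,n)$ of this loss
to the optimum is $d+1$ when $n=d$ examples are kept, and $1$ when
$n\ge2d$. The budgets in between form Question~2 of \citet{HMSYopen}.

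\citet{Zhang} proposed an answer. Split $\R^d$ into $s$ orthogonal blocks
of nearly equal dimension and place a simplex in each. The dataset has
$d+s$ examples, and each discarded example adds a harmonic constant
$C_{d,s}\approx d/s^2$ to the ratio. Zhang conjectured that the best choice
of $s$ gives $\Fw(d,n)$. \citet{Zhang} and \citet{LiuWang} prove this for
$d\le5$ and for $n\ge3d/2$. In the latter range the extremal simplices are
segments. For larger simplices in general dimension, their sharp upper
bounds assume that the data already split into blocks, or are covered by
the spans of two circuits.

We make no assumption on the structure of the data and keep track of its
size instead. Let $\Fw(d,n;N)$ be the worst ratio over datasets of at most
$N$ examples, so that $\Fw(d,n)=\sup_N\Fw(d,n;N)$. The conjectured extremal
datasets all have $N\le2d$, and they have $N=(1+o(1))d$ when
$n=(1+o(1))d$. These are the sizes at which our bounds are sharp.

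\paragraph{Contributions.} Write $N=d+s$ and $n=d+k$, so that $t=s-k$
examples are discarded.
\begin{itemize}\setlength{\itemsep}{1pt}
\item \textbf{An exact law in every dimension.} For $s\le d$ and
$t\le s/9$ we prove $\Fw(d,n;N)=1+tC_{d,s}$ (Theorem~\ref{thm:exact}). The
harmonic constant, including its dependence on $d$ modulo $s$, is the true
price of one example.
\item \textbf{The whole curve for nearly square data.} At every budget we
bound the excess over the block value by $s/(4k)+1/8$. For $s=o(d)$ our
bounds match to first order and locate a transition at $t=s/2$
(Theorem~\ref{thm:curve} and Corollary~\ref{cor:curve}).
\item \textbf{A sharp inequality for all datasets.} An $\ell_2$--$\ell_1$
oracle inequality holds with the optimal factor $1/(2\sqrt k)$, whatever
$N$ and $d$ are (Theorem~\ref{thm:oracle}).
\item \textbf{An obstruction.} In general no block system is as hard as a
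given system at all budgets simultaneously
(Proposition~\ref{prop:nodom}).
\end{itemize}
We do not prove Zhang's conjecture, which allows $N$ to be arbitrarily
large. Section~\ref{sec:discussion} identifies the step that depends on
$N$.

\paragraph{Proof architecture.} Each example beyond the first $d$ lets the
selector retain one positive circuit of loss gradients. This freezes the
predictor along the span of the circuit. The directions that remain at the
end are fixed by interpolation, at a cost that can be bounded circuit by
circuit. For disjoint circuits, greedily retaining the heaviest one gives
the block value. The difficulty is that many surviving circuits may pass
through the same examples, and each is then charged for them. We resolve
this in two ways. For the exact law we show that retaining a random circuit
removes the extra charge faster than it removes the cost itself. For the
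other bounds we first move to the minimizer of a loss that is linear near
zero. There every circuit is controlled by one additive weight, however the
circuits overlap.

\paragraph{Reading guide.} Section~\ref{sec:setting} states the results.
Sections~\ref{sec:tools}--\ref{sec:structure} contain complete proofs.
Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and
open problems.

\section{Setting and main results}\label{sec:setting}

Let $D$ consist of examples $(x_i,y_i)\in\R^d\times\R$, with design matrix
$X$ and label vector $y$. Put
\[
\ell_i(w)=(y_i-\ip{w}{x_i})^2,\qquad L(w)=\sum_i\ell_i(w),\qquad
L^{\star}=\min_wL(w).
\]
A \emph{selection of budget $n$} is a convex combination $F$ of at most $n$
of the losses. The learner returns $\Astar(F)$, the shortest vector that
minimizes $F$. Let $L^{\star}(n)$ be the infimum of $L(\Astar(F))$ over
these selections, and set
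\[
\Fw(d,n;N)=\sup_{|D|\le N}\frac{L^{\star}(n)}{L^{\star}},
\]
with $0/0=1$. Replacing $c$ copies of $(x,y)$ by $(\sqrt c\,x,\sqrt c\,y)$
changes neither $L$ nor the possible outputs. So $N$ may equally be read as
the number of distinct examples.

For $1\le s\le d$ and $b=\lfloor d/s\rfloor$, the balanced partition of $d$
into $s$ parts has parts $b$ and $b+1$. The reciprocals of the parts sum to
$1/C_{d,s}$, where
\begin{equation}\label{eq:C}
C_{d,s}=\frac{b(b+1)}{(2b+1)s-d}.
\end{equation}
Zhang's conjecture states that $\Fw(d,d+k)=1+\Gamma_{d,k}$ for
$1\le k<d$, with $\Gamma_{d,k}=\max_{k<\sigma\le d}(\sigma-k)C_{d,\sigma}$.

\paragraph{Light pruning.}

\begin{theorem}\label{thm:exact}
Let $1\le t<s\le d$ and $b=\lfloor d/s\rfloor$. If $t=1$ or
$t\le\frac{b}{6b+3}\,s$, then
\[
\Fw(d,\,d+s-t;\,d+s)=1+t\,C_{d,s}.
\]
In particular this holds whenever $t\le s/9$.
\end{theorem}

\paragraph{Every budget.}

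\begin{theorem}\label{thm:curve}
Let $1\le k<s$ and $\sigma=\min\{s,2k\}$. Then
\[
\Fw(d,d+k;d+s)\le1+(d+s)\,\frac{\sigma-k}{\sigma^2}.
\]
If $\sigma\le d$, then also
\[
\Fw(d,d+k;d+s)\ge1+(\sigma-k)C_{d,\sigma}
\ge1+\Bigl(d-\frac\sigma4\Bigr)\frac{\sigma-k}{\sigma^2}.
\]
\end{theorem}

We have $(\sigma-k)/\sigma^2\le1/(4k)$ and $(\sigma-k)/\sigma\le1/2$.
Subtracting and dividing the two bounds therefore gives the following.

\begin{corollary}\label{cor:curve}
For $1\le k<s\le d$,
\[
\Fw(d,d+k;d+s)\le1+\Gamma_{d,k}+\frac{s}{4k}+\frac18 .
\]
As $s/d\to0$, uniformly in $k$ and with $t=s-k$,
\[
\Fw(d,d+k;d+s)-1=(1+o(1))\cdot
\begin{cases}
td/s^2,& t\le s/2,\\
d/(4k),& t\ge s/2.
\end{cases}
\]
\end{corollary}

The linear law of Theorem~\ref{thm:exact} thus persists to first order up
to $t=s/2$, and fails at every larger fixed fraction.
Table~\ref{tab:regimes} lists the three regimes.

\begin{table}[htbp]
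\caption{The excess $\Fw(d,n;N)-1$ for $N=d+s\le2d$, $n=d+k$ and $t=N-n$.
The lower bounds come from the datasets of \citet{Zhang}.}
\label{tab:regimes}
\begin{center}
\begin{tabular}{lll}
\toprule
examples discarded & lower bound & upper bound\\
\midrule
$t\le s/9$ & $tC_{d,s}$ & $tC_{d,s}$\\
$t\le s/2$ & $tC_{d,s}\approx td/s^2$ & $tN/s^2$\\
$s/2\le t<s$ & $kC_{d,2k}\approx d/(4k)$ & $N/(4k)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Arbitrary datasets.}

\begin{theorem}\label{thm:oracle}
For every dataset in $\R^d\times\R$, every $k\ge1$ and every $w\in\R^d$,
\[
\sqrt{L^{\star}(d+k)}\le\norm{y-Xw}_2+\frac1{2\sqrt k}\,\norm{y-Xw}_1 .
\]
For each $k$, no smaller factor than $1/(2\sqrt k)$ is valid in all
dimensions.
\end{theorem}

\section{Preliminaries and tools}\label{sec:tools}

\paragraph{Reachable points.} Consider examples whose features span a
Euclidean space $U$. A point of $U$ is \emph{$j$-reachable} if it is a
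limit of minimizers in $U$ of positively weighted objectives, each using at
most $\dim U+j$ examples whose features span $U$. If $U=\{0\}$, we call its
only point $j$-reachable for all $j\ge0$. Multiplying an example by a
nonzero scalar does not change the reachable points.

If the features of $D$ span $U\subseteq\R^d$, each of these minimizers is
the output of $\Astar$. Hence
\begin{equation}\label{eq:reach}
L^{\star}(\dim U+j)\le L(w)\qquad\text{for every $j$-reachable }w.
\end{equation}
If $L^{\star}=0$, the optimum is $0$-reachable through any basis of
features. If $U=\{0\}$, every predictor is optimal. All our upper bounds
are trivial in these two cases. We may also assume $|D|=N$, by adding
examples $(0,0)$ that affect no objective.

\begin{definition}
A \emph{balanced system} $\V$ is a finite family of vectors $v_i$ spanning
a Euclidean space $U$, with masses $\mu_i\ge0$, such that
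$\sum_i\mu_iv_i=0$ and $\mu_i>0$ whenever $v_i\ne0$. Its \emph{dimension}
is $d(\V)=\dim U$ and its \emph{mass} is $E(\V)=\sum_i\mu_i$. Its
\emph{nullity} is the number of indices minus $d(\V)$. For $q\in U$ put
$z_i(q)=1-\ip{q}{v_i}$. Reachability for $\V$ refers to the examples
$(v_i,1)$.
\end{definition}

For numbers $u_i$ and an index set $C$ we write $u(C)=\sum_{i\in C}u_i$.

\paragraph{Circuits.} A \emph{dependence} is a vector $\lambda$ with
$\sum_i\lambda_iv_i=0$. In this paper a \emph{circuit} is always a positive
circuit. This is a nonempty index set $C$ such that the dependences
supported in $C$ form a line, spanned by a vector $\lambda^C$ that is
strictly positive on $C$. We normalize $\lambda^C(C)=1$. The \emph{rank} of
$C$ is $r_C=|C|-1$. Proper subsets of a circuit are linearly independent,
and a zero vector forms a circuit of rank $0$.

The nonnegative dependences form a pointed polyhedral cone, and its extreme
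rays are spanned by the vectors $\lambda^C$. The cone contains a strictly
positive vector, namely $\mu$ with its zero entries replaced by $1$. So the
$\lambda^C$ span the space of all dependences, whose dimension is the
nullity. It also follows that a system of nullity $0$ is empty, and that a
system of nullity $1$ is a single circuit.

A \emph{decomposition} of $\V$ is an identity $\mu=\sum_Cp_C\lambda^C$ with
$p_C\ge0$. Every decomposition satisfies
\begin{equation}\label{eq:p}
\sum_Cp_C=E(\V),\qquad p_C\le\mu(C).
\end{equation}

\paragraph{Retaining a circuit.} Given a circuit $C$, delete its indices
and project the other vectors onto the orthogonal complement of
$\spn\{v_i:i\in C\}$. Keep the masses. The result is a balanced system
$\V/C$ with
\begin{equation}\label{eq:child}
d(\V/C)=d(\V)-r_C,\qquad E(\V/C)=E(\V)-\mu(C),
\end{equation}
and its nullity is smaller by one. We say that $C$ has been
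\emph{retained}. A \emph{descendant} of $\V$ is a system obtained by
retaining zero or more circuits in turn.

\begin{lemma}[lifting]\label{lem:lift}
Let $C$ be a circuit of $\V$.
\begin{enumerate}
\item Every circuit of $\V/C$ is contained in a circuit of $\V$.
\item If $q$ is $j$-reachable for $\V/C$, then it is $(j+1)$-reachable for
$\V$. We have $z_i(q)=1$ for $i\in C$, and the other values $z_i(q)$ are the
same in both systems.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $C'$ be a circuit of $\V/C$. In $\V$ we can write
$\sum_{i\in C'}\lambda^{C'}_iv_i+\sum_{i\in C}\beta_iv_i=0$. Add a multiple
of $\lambda^C$ so that $\beta\ge0$ has a zero entry. Its support $C''$ is
then independent. Every dependence on $C'\cup C''$ restricts on $C'$ to a
multiple of $\lambda^{C'}$, and is determined by this restriction. So
$C'\cup C''$ is a circuit.

(2) The claims about $z_i$ hold because $q$ is orthogonal to the span of
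$C$. By taking limits, we may assume that $q$ is the exact minimizer for
weights $c_i$ on a set $S$ that spans in $\V/C$. Then
$\sum_{i\in S}c_iz_i(q)v_i$ lies in the span of $C$. Write it as
$-\sum_{i\in C}\beta_iv_i$, and add a multiple of $\lambda^C$ to make
$\beta>0$. The point $q$ is stationary for the weights $(c,\beta)$ on
$S\cup C$. This set spans $U$ and has at most $d(\V)+j+1$ elements.
\end{proof}

Let $\omega$ be a function on index sets that is nondecreasing under
inclusion. The \emph{greedy run} for $\omega$ repeatedly retains a circuit
of largest weight $\omega(C)$. By Lemma~\ref{lem:lift}(1), the successive
weights do not increase. A complete run from nullity $m$ has $m$ steps, and
its circuits partition the indices.

The next lemma is a weighted form of an argument of \citet{LiuWang}.

\begin{lemma}[random vertex]\label{lem:vertex}
Fix a decomposition of $\V$ and numbers $u_i\ge0$. Some $0$-reachable point
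$q$ satisfies
\[
\sum_iu_i\mu_iz_i(q)^2\le\sum_Cp_C\,u(C).
\]
\end{lemma}

\begin{proof}
Let $Q=\{q:z_i(q)\ge0\text{ for all }i\}$. It contains $0$. It is bounded
because $\sum_i\mu_iz_i(q)=E(\V)$ and the vectors of positive mass span.
Each vertex of $Q$ interpolates $d(\V)$ independent examples, so it is
$0$-reachable. Choose a random vertex $q$ with mean zero. Then
$\mathbb Ez_i=1$. For every circuit, $\sum_i\lambda^C_iz_i=1$ and all terms
are nonnegative. Hence $\lambda_i^Cz_i\le1$, and
$\lambda_i^C\,\mathbb Ez_i^2\le\mathbb Ez_i=1$. It follows that
\[
\mathbb E\sum_iu_i\mu_iz_i^2
=\sum_Cp_C\sum_{i\in C}u_i\lambda^C_i\,\mathbb Ez_i^2
\le\sum_Cp_C\,u(C).\qedhere
\]
\end{proof}

\paragraph{Centres.} We now pass from datasets to systems. We work inside
the span of the features, whose dimension we call $d'$.

\begin{definition}
A \emph{centre} of $D$ is a predictor $w_0$, with residuals
$e_i=y_i-\ip{w_0}{x_i}$, together with numbers $\phi_i$ such that
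\[
\sum_i\phi_ix_i=0,\qquad \phi_ie_i>0\ \text{ whenever }e_i\ne0 .
\]
\end{definition}

The least-squares optimum is a centre with $\phi=e$. Given any centre,
choose a set $Z$ of examples whose features form a basis of
$\spn\{x_i:e_i=0\}$. Let $U$ be the orthogonal complement of this span and
$\Pi$ the projection onto $U$. For $e_i\ne0$ put
\[
v_i=\Pi x_i/e_i,\qquad \mu_i=\phi_ie_i,\qquad u_i=e_i/\phi_i,
\]
and set all three to zero when $e_i=0$. The indices outside $Z$ form a
balanced system of nullity $N-d'$, the \emph{system of the centre}. For
$q\in U$,
\begin{equation}\label{eq:loss}
L(w_0+q)=\sum_ie_i^2z_i(q)^2,\qquad e_i^2=u_i\mu_i .
\end{equation}

\begin{lemma}[anchors]\label{lem:anchor}
If $q$ is $j$-reachable for the system of a centre, then $w_0+q$ is
$j$-reachable for $D$.
\end{lemma}

\begin{proof}
We may assume that $q$ is the exact minimizer for weights $c_i$ on a
spanning set $S$ of nonzero vectors. Put $\bar w=w_0+q$ and
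$G=\sum_{i\in S}c_i\ell_i/e_i^2$. Then $\bar w$ minimizes $G$ on
$\bar w+U$, so $\nabla G(\bar w)=\sum_{i\in Z}\kappa_ix_i$ for some
$\kappa$. The set $S\cup Z$ has at most $d'+j$ examples, and their features
span. Let $\bar w+h$ minimize $G+\Lambda\sum_{i\in Z}\ell_i$. Comparing its
value with that of $\bar w$, which interpolates $Z$, gives
\[
\sum_{i\in S}\frac{c_i}{e_i^2}\ip{h}{x_i}^2+\Lambda\sum_{i\in Z}\ip{h}{x_i}^2
\le-\sum_{i\in Z}\kappa_i\ip{h}{x_i}
\le\frac\Lambda2\sum_{i\in Z}\ip{h}{x_i}^2+\frac{\norm\kappa_2^2}{2\Lambda}.
\]
So $h\to0$ as $\Lambda\to\infty$.
\end{proof}

Apply Lemma~\ref{lem:vertex} to a descendant, lift the point with
Lemmas~\ref{lem:lift} and~\ref{lem:anchor}, and evaluate it with
\eqref{eq:loss}. This gives the bound behind all our selections.

\begin{proposition}\label{prop:master}
Starting from the system of a centre, retain $j$ circuits with union $K$.
For every decomposition $(p_C)$ of the resulting descendant, some
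$j$-reachable predictor $w$ satisfies
\[
L(w)\le\sum_{i\in K}e_i^2+\sum_Cp_C\,u(C).
\]
\end{proposition}

\section{Proofs and constructions}\label{sec:proofs}

\paragraph{Lower bounds.} These all come from one construction.

\begin{proposition}[block instances; \citealp{Zhang}]\label{prop:blocks}
For $1\le k<\sigma\le d$ there is a dataset of $d+\sigma$ examples in
$\R^d\times\R$ with $L^{\star}>0$ and
$L^{\star}(d+k)/L^{\star}=1+(\sigma-k)C_{d,\sigma}$.
\end{proposition}

Write $d/\sigma=b+\theta$ with $b\ge1$ an integer and $0\le\theta<1$. By
\eqref{eq:C},
\[
\sigma C_{d,\sigma}=\frac{b(b+1)}{b+1-\theta}
=b+\theta-\frac{\theta(1-\theta)}{b+1-\theta}\ge\frac d\sigma-\frac14 .
\]
Together with Proposition~\ref{prop:blocks}, this proves the lower bounds
in Theorems~\ref{thm:exact} and~\ref{thm:curve}.

\paragraph{A robust centre.} At the least-squares centre every nonzero
residual has $u_i=1$, however small it is. A long circuit of small
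residuals is then expensive in Proposition~\ref{prop:master}, although
retaining it removes little mass. We choose a centre at which $u_i$ is
bounded by a multiple of the mass.

\begin{lemma}\label{lem:centre}
For every $a>0$ there is a centre such that, for all $i$,
\begin{equation}\label{eq:centre}
\mu_i=e_i^2+a^2u_i,\qquad \phi_i^2\le a^2+\mu_i,\qquad |\phi_i-e_i|\le a .
\end{equation}
\end{lemma}

\begin{proof}
For $x\ge0$ let $f(x)=\frac12\bigl(x+\sqrt{x^2+4a^2}\bigr)$. This function
increases from $f(0)=a$ and satisfies
\begin{equation}\label{eq:f}
f(x)-x=a^2/f(x).
\end{equation}
The function $\psi(x)=\int_0^{|x|}f$ is convex and coercive. Let $w_0$
minimize $\sum_i\psi(y_i-\ip{w}{x_i})$. Optimality gives
$\sum_i\phi_ix_i=0$, where $\phi_i=\sgn(e_i)f(|e_i|)$ if $e_i\ne0$, and
$|\phi_i|\le a$ if $e_i=0$. So we have a centre, and \eqref{eq:centre} holds
when $e_i=0$. When $e_i\ne0$, identity \eqref{eq:f} reads
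$\phi_i-e_i=a^2/\phi_i$. Multiplying by $e_i$ gives the first claim, and
multiplying by $\phi_i$ gives the second. The third follows from
$|\phi_i|\ge a$.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $M=\sum_i\mu_i$ at the centre of Lemma~\ref{lem:centre}, and let
$k\ge1$. If $M\le4ka^2$, then some $k$-reachable predictor has loss at most
$4ka^2$.
\end{lemma}

\begin{proof}
Make $k$ steps of the greedy run for the weight $u(C)$, stopping early if
the system becomes empty. Let $K$ be the union of the retained circuits.
Let $\tau$ be the largest weight of a remaining circuit, or $0$ if none
remains. Then $u(K)\ge k\tau$. Proposition~\ref{prop:master} and
\eqref{eq:p} give a $k$-reachable $w$ with
\[
L(w)\le\sum_{i\in K}e_i^2+\tau\bigl(M-\mu(K)\bigr).
\]
If $\tau\le1$, this is at most $M$, because $e_i^2\le\mu_i$. If $\tau>1$,
the first identity in \eqref{eq:centre} gives
\[
L(w)\le\tau\Bigl(M-\sum_{i\in K}(\mu_i-e_i^2)\Bigr)
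=\tau\bigl(M-a^2u(K)\bigr)\le\tau M-ka^2\tau^2\le\frac{M^2}{4ka^2}.
\]
Both bounds are at most $4ka^2$.
\end{proof}

It remains to bound $M$. Since $X^{\top}\phi=0$, the residuals of the
centre can be exchanged for those of any other predictor:
\begin{equation}\label{eq:M}
M=\ip{\phi}{e}=\ip{\phi}{y-Xw}\qquad\text{for every }w .
\end{equation}

\begin{proposition}\label{prop:N}
For every dataset of $N$ examples and every $k\ge1$, some $k$-reachable
predictor has loss at most $\bigl(1+\frac N{4k}\bigr)L^{\star}$.
\end{proposition}

\begin{proof}
We may scale the labels so that $L^{\star}=1$. Put $M_0=1+N/(4k)$ and
$a^2=M_0/(4k)$. Apply \eqref{eq:M} at the least-squares optimum. The
Cauchy--Schwarz inequality and \eqref{eq:centre} give
\begin{equation}\label{eq:count}
M^2\le\sum_i\phi_i^2\le Na^2+M .
\end{equation}
Since $Na^2=M_0^2-M_0$ and $M_0\ge1$, we get $M\le M_0=4ka^2$. Now apply
Lemma~\ref{lem:greedy}.
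\end{proof}

\paragraph{Proof of Theorem~\ref{thm:curve}.} If $s\ge2k$, then
$\sigma=2k$, and the upper bound is Proposition~\ref{prop:N} with
\eqref{eq:reach}.

Suppose $s<2k$. Then $\sigma=s$ and $t=s-k$ satisfies $2t<s$. We must bound
the excess by $tN/s^2$. Scale so that $L^{\star}=1$ and take the system of
the least-squares centre. It has mass $1$ and nullity $m=N-d'\ge s$. Follow
the greedy run for $\omega(C)=|C|/N+\mu(C)$ until the nullity is $2t$. Let
the descendant have $N_1$ indices and mass $E_1$. The $m$ weights of a
complete run are nonincreasing and sum to at most $2$. The last $2t$ of them
sum to $N_1/N+E_1$. Hence
\[
\frac{N_1}N+E_1\le\frac{4t}s,\qquad\text{and so}\qquad
N_1E_1\le\frac{4t^2N}{s^2}.
\]
View the descendant as the dataset $(\sqrt{\mu_i}\,v_i,\sqrt{\mu_i})$. Its
loss is $\sum_i\mu_iz_i(q)^2$, with minimum $E_1$ at $q=0$.
Proposition~\ref{prop:N} gives a $t$-reachable $q$ whose loss is at most
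$E_1+N_1E_1/(4t)$. By Lemmas~\ref{lem:lift} and~\ref{lem:anchor}, the
predictor $w_0+q$ is $(m-t)$-reachable for $D$. The corresponding budget is
$d'+m-t=N-t=d+k$. By \eqref{eq:loss},
\[
L(w_0+q)\le(1-E_1)+E_1+\frac{N_1E_1}{4t}\le1+\frac{tN}{s^2}.
\tag*{$\square$}
\]

\paragraph{Proof of Theorem~\ref{thm:oracle}.} Put $\eta=y-Xw$. We may
assume $\eta\ne0$. Let $R=\norm\eta_2+\norm\eta_1/(2\sqrt k)$ and
$a=R/(2\sqrt k)$. By \eqref{eq:centre} we have $\norm e_2^2\le M$ and
$\norm{\phi-e}_\infty\le a$. So \eqref{eq:M} gives
\[
M=\ip{e}{\eta}+\ip{\phi-e}{\eta}\le\sqrt M\,\norm\eta_2+a\norm\eta_1 .
\]
This says that $\sqrt M(\sqrt M-\norm\eta_2)\le R(R-\norm\eta_2)$. Since
$R\ge\norm\eta_2$, it forces $M\le R^2=4ka^2$. Lemma~\ref{lem:greedy} now
gives $L^{\star}(d+k)\le R^2$.

For optimality, suppose that the inequality holds with a factor $c$. Apply
it at the least-squares optimum of the dataset of
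Proposition~\ref{prop:blocks}, with $\sigma=2k$ dividing $d$. The ratio of
that dataset is $1+d/(4k)$, and
$\norm\eta_1\le\sqrt{d+2k}\,\norm\eta_2$. Therefore
$\sqrt{1+d/(4k)}\le1+c\sqrt{d+2k}$. Letting $d\to\infty$ gives
$c\ge1/(2\sqrt k)$. \hfill$\square$

\section{Structural results}\label{sec:structure}

The robust centre counts examples, whereas the exact law counts dimensions.
To close this gap we return to the least-squares centre. Define the
\emph{cost} of a balanced system by
\[
\Phi(\V)=\min\Bigl\{\sum_Cp_Cr_C\ :\ (p_C)\text{ is a decomposition of }\V\Bigr\}.
\]
At the least-squares centre, $\mu_i=e_i^2$ and $u(C)\le r_C+1$. A descendant
$\V'$ of nullity $t$ is obtained by retaining $N-d'-t$ circuits. So
Proposition~\ref{prop:master}, \eqref{eq:reach} and \eqref{eq:p} give
\begin{equation}\label{eq:cost}
L^{\star}(N-t)\le L^{\star}+\Phi(\V').
\end{equation}

\paragraph{Removing overlaps.} Suppose that the product of rank and mass of
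each circuit is bounded by a linear function of the two. For disjoint
circuits these bounds add up to the same linear function of $d(\V)$ and
$E(\V)$. For overlapping circuits the ranks can sum to much more than
$d(\V)$. The next theorem shows that this overcount disappears completely
once the nullity has been reduced by a factor of three.

\begin{theorem}[overlap removal]\label{thm:overlap}
Let $\alpha,\gamma\ge0$, and suppose that every circuit of $\V$ satisfies
\begin{equation}\label{eq:light}
r_C\,\mu(C)\le\alpha r_C+\gamma\mu(C).
\end{equation}
If $\V$ has nullity $m\ge3t$ with $t\ge1$, then it has a descendant $\V'$ of
nullity $t$ with
\[
\Phi(\V')\le\frac tm\bigl(\alpha\,d(\V)+\gamma E(\V)\bigr).
\]
\end{theorem}

For positive $r$ and $p$, the inequality $rp\le\alpha r+\gamma p$ is
equivalent to $\alpha/p+\gamma/r\ge1$. Hence \eqref{eq:light} implies
\begin{equation}\label{eq:down}
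rp\le\alpha r+\gamma p\qquad\text{for }0\le r\le r_C,\quad 0\le p\le\mu(C).
\end{equation}
By Lemma~\ref{lem:lift}(1), every descendant therefore inherits
\eqref{eq:light}. Write $B(\V)=\alpha\,d(\V)+\gamma E(\V)$.

\begin{lemma}[one step]\label{lem:step}
Let $\V$ satisfy \eqref{eq:light} and have nullity $m\ge1$. Put
$\Phi=\Phi(\V)$, $B=B(\V)$ and $\Delta=\max\{\Phi-B,0\}$. There are circuits
$C_1,\dots,C_m$ such that
\[
\sum_{j=1}^m\bigl(B-B(\V/C_j)\bigr)\ge B+\Delta,\qquad
\sum_{j=1}^m\bigl(\Phi-\Phi(\V/C_j)\bigr)\ge\Phi+\Delta .
\]
\end{lemma}

\begin{proof}
A basic optimal solution of the linear program defining $\Phi$ uses
linearly independent vectors $\lambda^C$. Extend them to a basis
$\lambda^{C_1},\dots,\lambda^{C_m}$ of the dependence space, giving the new
circuits coefficient zero. Write $p_l$ and $r_l$ for the coefficient and
rank of $C_l$. Then $\Phi=\sum_lp_lr_l$.

\emph{The drop in $B$.} By \eqref{eq:child}, the first sum equals
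$\sum_j(\alpha r_j+\gamma\mu(C_j))$. The $C_j$ cover all indices, because
some dependence is strictly positive. Thus $\sum_jr_j\ge d(\V)$ and
$\sum_j\mu(C_j)\ge E(\V)$, so the sum is at least $B$. By \eqref{eq:light}
and \eqref{eq:p} it is also at least $\sum_jr_jp_j=\Phi$. Hence it is at
least $\max\{B,\Phi\}=B+\Delta$.

\emph{The drop in $\Phi$.} Fix $j$ and let $l\ne j$. The set
$C_l\setminus C_j$ is nonempty. The restriction of $\lambda^{C_l}$ to it is
a nonnegative dependence of $\V/C_j$ with total mass at most $1$. It splits
into circuits of $\V/C_j$ inside $C_l\setminus C_j$. Each has rank at most
$|C_l\setminus C_j|-1=r_l-|C_l\cap C_j|$. Summing with coefficients $p_l$
gives a decomposition of $\V/C_j$, so
\[
\Phi(\V/C_j)\le\sum_{l\ne j}p_l\bigl(r_l-|C_l\cap C_j|\bigr).
\]
With $o_l=\sum_{j\ne l}|C_l\cap C_j|$, summing over $j$ yields
\[
\sum_j\bigl(\Phi-\Phi(\V/C_j)\bigr)\ge\Phi+\sum_lp_lo_l .
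\]
The last sum is nonnegative. It remains to show that it is at least
$\Phi-B$.

\emph{Private indices.} Call an index \emph{private} if it lies in exactly
one $C_l$. From each circuit that has private indices, set one of them
aside. Let $I$ consist of the other private indices, and put
$r_l'=|I\cap C_l|$. At most $o_l$ indices of $C_l$ are not private, so
\[
r_l-o_l\le r_l'\le r_l .
\]
The vectors indexed by $I$ are independent. Indeed, suppose that a
dependence $\sum_lc_l\lambda^{C_l}$ is supported in $I$. It vanishes at the
indices set aside, so $c_l=0$ whenever $C_l$ has a private index. Then it
vanishes on $I$ as well. Consequently $\sum_lr_l'\le d(\V)$. By
\eqref{eq:down} and \eqref{eq:p},
\[
\Phi-\sum_lp_lo_l\le\sum_lp_lr_l'\le\sum_l(\alpha r_l'+\gamma p_l)\le B.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
For $m\ge t$ put $\varepsilon_m=\max\{0,\,1-\sum_{i=t}^{m-1}1/i\}$. We show
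by induction on $m$ that every system of nullity $m$ satisfying
\eqref{eq:light} has a descendant $\V'$ of nullity $t$ with
\begin{equation}\label{eq:ind}
\Phi(\V')\le\frac tm\bigl(\varepsilon_m\Phi+(1-\varepsilon_m)B\bigr).
\end{equation}
For $m=t$ take $\V'=\V$. For $m>t$ write $\varepsilon=\varepsilon_{m-1}$.
Combine the two inequalities of Lemma~\ref{lem:step} with coefficients
$1-\varepsilon$ and $\varepsilon$, and average over $j$. Some $j$ satisfies
\[
\varepsilon\,\Phi(\V/C_j)+(1-\varepsilon)B(\V/C_j)
\le\frac{m-1}m\Bigl(\varepsilon\Phi+(1-\varepsilon)B-\frac\Delta{m-1}\Bigr).
\]
Since $0\le\varepsilon-\varepsilon_m\le1/(m-1)$, we have
$(\varepsilon-\varepsilon_m)(\Phi-B)\le\Delta/(m-1)$. So the bracket is at
most $\varepsilon_m\Phi+(1-\varepsilon_m)B$. The induction hypothesis for
$\V/C_j$ now gives \eqref{eq:ind}. For $m\ge3t$ we have
$\sum_{i=t}^{m-1}1/i\ge\ln3>1$, so $\varepsilon_m=0$.
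\end{proof}

\paragraph{Proof of Theorem~\ref{thm:exact}.} Only the upper bound remains.
Scale the labels so that $L^{\star}=(2b+1)s-d$. By \eqref{eq:C} and
\eqref{eq:cost}, it suffices to find a descendant of the least-squares
system with nullity $t$ and cost at most $t\,b(b+1)$.

That system has nullity $m=N-d'\ge s$. Consider the greedy run for
\[
\omega(C)=r_C+\mu(C).
\]
By \eqref{eq:child}, the weights of a complete run sum to the dimension
plus the mass. This is at most $d+L^{\star}\le(2b+1)m$. For $\tau\ge0$ let
\[
g(\tau)=\max_{j=0,1,2,\dots}j(\tau-j).
\]
The function $g$ is nondecreasing, $g(2b+1)=b(b+1)$ and
$g(\tau)\le\tau^2/4$.

If $t=1$, follow the run until the nullity is $1$. The descendant is a
single circuit $C$. It is the last and lightest of the $m$ circuits of the
run, so $\omega(C)\le2b+1$. Its cost is $r_C\mu(C)\le g(2b+1)$, as required.

Now let $t\le bs/(6b+3)$. This gives
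\begin{equation}\label{eq:room}
m-3t\ge3t\,\frac{b+1}b .
\end{equation}
Follow the run until the nullity is $3t$. Call the descendant $\V_1$, put
$\Omega=d(\V_1)+E(\V_1)$, and let $\tau$ be the largest weight of a circuit
of $\V_1$. If $\tau=0$, then $\Omega=0$ and every further descendant has
cost zero. So assume $\tau>0$. Every circuit of $\V_1$ of positive rank has
$\mu(C)\le\tau-r_C$, and therefore
\[
\frac{r_C\,\mu(C)}{r_C+\mu(C)}\le\frac{r_C(\tau-r_C)}\tau\le\frac{g(\tau)}\tau .
\]
Thus \eqref{eq:light} holds with $\alpha=\gamma=g(\tau)/\tau$.
Theorem~\ref{thm:overlap} gives a descendant $\V'$ of nullity $t$ with
\begin{equation}\label{eq:final}
\Phi(\V')\le\frac{g(\tau)}\tau\cdot\frac\Omega3 .
\end{equation}

\emph{Case $\tau\le2b+1$.} The last $3t$ weights of the run sum to
$\Omega$, so $\Omega\le3t\tau$. Then
$\Phi(\V')\le t\,g(\tau)\le t\,b(b+1)$.

\emph{Case $\tau=2b+1+h$ with $h>0$.} Each of the first $m-3t$ weights is
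at least $\tau$. By \eqref{eq:room},
\[
0\le\Omega\le(2b+1)m-(m-3t)\tau\le\frac{3t}b\bigl(b(2b+1)-(b+1)h\bigr).
\]
In view of \eqref{eq:final}, it is enough to prove
\begin{equation}\label{eq:calc}
\frac{g(\tau)}\tau\bigl(b(2b+1)-(b+1)h\bigr)\le b^2(b+1).
\end{equation}
For $h\le1$, the integer nearest to $\tau/2$ is $b+1$, so
$g(\tau)=(b+1)(b+h)$. Then \eqref{eq:calc} follows from the identity
\[
(b+h)\bigl(b(2b+1)-(b+1)h\bigr)=b^2\tau-(b+1)h^2 .
\]
For $h\ge1$, the left side of \eqref{eq:calc} is at most
$\frac\tau4\bigl((2b+1)^2-(b+1)\tau\bigr)$. This expression decreases for
$\tau\ge2b+2$, and its value at $2b+2$ is $(b+1)(b^2-\frac12)$. So
\eqref{eq:calc} holds in both cases. \hfill$\square$

\section{Related work}\label{sec:related}

The selection model and its endpoint values are due to \citet{HMSYerm}.
Their bound at budget $d$ uses the volume sampling formula of \citet{DW17}.
Coresets \citep{BDM2013} and active regression \citep{ChenPrice2019} give
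ratios close to one, with budgets specified up to constant factors.
\citet{GM2023} study the removal of a few examples by a selector that does
not see the labels.

The closest works are \citet{Zhang} and \citet{LiuWang}. Zhang gave the
constants $C_{d,s}$, the datasets of Proposition~\ref{prop:blocks}, and the
exact value on orthogonal block systems. He reports that Dewa obtained the
lower bound independently. Lemmas~\ref{lem:lift}(2) and~\ref{lem:anchor}
are Zhang's lifting and penalty lemmas in our notation. His two-circuit
theorem covers the main case of Theorem~\ref{thm:exact} at $s=2$. Liu and
Wang prove $\Fw(d,n)=3-n/d$ for $3d/2\le n<2d$, which contains the case
$s=d$. They also prove $\Fw(5,6)=11/5$. That proof introduces the mean-zero
random vertex of Lemma~\ref{lem:vertex}, and it already gains from
intersections of circuit planes by choosing a circuit at random.
Theorem~\ref{thm:overlap} develops this idea for circuits of any rank and
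for any number of steps.

Successive quotients by circuits go back to the decomposition of positive
bases by \citet{Reay1965}. The variance estimate in Lemma~\ref{lem:vertex}
is an instance of the inequality of \citet{BD2000}. The last step of
Lemma~\ref{lem:greedy} follows the proof of a classical fact: deleting the
$k$ largest entries of a vector $x$ leaves Euclidean norm at most
$\norm x_1/(2\sqrt k)$ \citep[Theorem~2.5]{FR2013}. In
Theorem~\ref{thm:oracle}, circuits take the place of coordinates. To our
knowledge, the robust centre and Theorem~\ref{thm:overlap} are new.

\section{Obstructions and discussion}\label{sec:discussion}

\subsection{Obstructions}

\citet{Zhang} suggests proving his conjecture by dominating each system
with a block system. Our proofs compare totals instead, because domination
fails if it is required at all budgets at once. In the next statement,
selections are required to span, and the excess is the loss ratio minus
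one.

\begin{proposition}\label{prop:nodom}
There is a balanced system in $\R^3$ with excess $2$ at budget $3$ and
positive excess at budget $4$. No orthogonal circuit-block system in
$\R^3$, in the sense of \citet{Zhang}, has excess at least $2$ at budget
$3$ and positive excess at budget $4$.
\end{proposition}

\begin{proof}
Give $v_0=(1,0,0)$ mass $\frac13$, and give mass $\frac16$ to each of
\[
v_1=(0,1,0),\quad v_2=(-1,-1,0),\quad v_3=(0,0,1),\quad v_4=(-1,0,-1).
\]
The loss $\sum_i\mu_iz_i^2$ has minimum $1$, at $q=0$. Every $q$ satisfies
$z_0+z_1+z_2=z_0+z_3+z_4=3$. Interpolating three independent examples gives
$z=(3,0,0,0,0)$ or, up to symmetry, $z=(0,3,0,3,0)$. Both have loss $3$.

If the output of a spanning selection is close to $0$, then all $z_i$ are
positive. Stationarity then gives a strictly positive dependence on its
support. The only circuits are $\{0,1,2\}$ and $\{0,3,4\}$, so the support
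has all five elements. Hence the excess at budget $4$ is positive.

A block system in $\R^3$ with positive excess at budget $4$ has at least
two blocks. Their dimensions $r_j$ are at most $2$, and one equals $1$.
Their energies satisfy $R_j>0$ and $\sum_jR_j\le1$. Zhang's block theorem
bounds the excess at budget $3$ by $\sum_jr_jR_j<2$.
\end{proof}

\subsection{Discussion}

In Proposition~\ref{prop:N} the size of the dataset enters only through the
term $Na^2$ of \eqref{eq:count}. One can give each example its own
parameter, with $a_i^2$ equal to $a^2$ times its leverage score. The term
then becomes $da^2$. But the gain $a^2u(K)$ in Lemma~\ref{lem:greedy} is
multiplied by the leverage scores of the retained examples. So examples of
small leverage are what separates this argument from the bound $1+d/(4k)$.
We expect that they never help the adversary.

\begin{conjecture}\label{conj}
For $1\le k<\min\{s,d\}$,
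\[
\Fw(d,d+k;d+s)=1+\max_{k<\sigma\le\min\{s,d\}}(\sigma-k)\,C_{d,\sigma}.
\]
\end{conjecture}

Letting $s\to\infty$ recovers Zhang's conjecture. Theorem~\ref{thm:exact}
proves Conjecture~\ref{conj} for $s\le d$ and $k\ge8s/9$.
Corollary~\ref{cor:curve} proves it to first order, for all $k$, when
$s=o(d)$.

\paragraph{Conclusion.} Among datasets of at most $2d$ examples, balanced
simplex blocks are exactly the worst case for light pruning. Among nearly
square datasets they are asymptotically the worst case at every budget. Two
tasks remain. The first is to extend the exact law from $t\le s/9$ to the
transition near $t=s/2$. The second is to show that examples of small
leverage cannot raise the ratio.

\end{document}
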